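\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Succ}{\textnormal{\textsc{Succ}}}
\newcommand{\Loss}{\textnormal{\textsc{Loss}}}
\newcommand{\Fid}[2]{\mathrm{F}(#1,#2)}
\newcommand{\eps}{\epsilon}
\newcommand{\ol}{\overline}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{How local can the Quantum Union Bound be made?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider projective measurements applied in sequence to a product state. We show that the Lov\'asz Local Lemma fails for them, already at dependency degree~$5$. At degree $\Delta\ge6$, a small $\ell_p$ norm of the error probabilities guarantees a positive success probability only up to a critical exponent $p=1+\Theta(1/\Delta)$; the Quantum Union Bound is the case $p=1$. For nearest-neighbor measurements on a bounded-degree graph, at most $D$ per site, a Local Lemma holds for every $D$ if and only if the graph has uniformly subexponential growth. On $\Z^d$ its threshold is $\Theta_d(D^{-(d+1)})$.
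\end{abstract}

\section{Introduction}
Let $\rho$ be a product state of finitely many finite-dimensional sites, and let $A_1,\dots,A_m$ be projectors, with $A_t$ acting on a nonempty set $S_t$ of sites. We call this an \emph{instance}. Put $\ol A_t=\Id-A_t$, and define the \emph{errors} and their total by
\[
 \eps_t=\tr(\rho\ol A_t),\qquad \vec\eps=(\eps_1,\dots,\eps_m),\qquad \Loss=\|\vec\eps\|_1.
\]
Perform the measurements $(\ol A_1,A_1),\dots,(\ol A_m,A_m)$ in this order on one copy of $\rho$. Let $\Succ$ be the probability that the outcomes are $A_1,\dots,A_m$, and let $\rho_m$ be the state conditioned on this. The \emph{dependency graph} $\Gamma$ joins distinct $s,t\in[m]$ when $S_s\cap S_t\neq\emptyset$. Throughout, $\Delta\ge1$ is an upper bound on its degree. How small must the errors be to ensure $\Succ>0$?

Improving on Sen~\cite{Sen12}, Gao~\cite{Gao15} proved the Quantum Union Bound $1-\Succ\le4\Loss$; see \cite{KMW19,CL26} for later developments. O'Donnell and Venkateswaran~\cite{OV21} showed that the $4$ is tight, and their short proof gives $\Succ\ge\bigl(\frac{1-\Loss}{1+\Loss}\bigr)^2$ for $\Loss<1$. These bounds hold for all states, make no use of $\Gamma$, and say nothing once $\Loss\ge1$.

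The classical way past this point is the Lov\'asz Local Lemma~\cite{EL75}. If the $A_t$ commute, it shows that $\|\vec\eps\|_\infty\le\frac1{e(\Delta+1)}$ implies $\Succ>0$. By the theorem of Ambainis, Kempe, and Sattath~\cite{AKS12}, the same is true for noncommuting projectors if $\rho$ is maximally mixed. (Ying~\cite{Yin10} has a local lemma for sequences of measurements, but its hypotheses concern probabilities and independence after the earlier measurements have been made.) Since the union bound survives noncommutativity up to a factor of $4$, one might expect the Local Lemma to survive for all product states. It does not.

\begin{theorem}\label{thm:no}
\emph{(No Local Lemma.)} For every $\eps>0$ there is an instance with $\|\vec\eps\|_\infty\le\eps$ and $\Succ=0$, in which each $A_t$ acts on at most $5$ qubits and $\Gamma$ is a tree of degree at most $5$.
\end{theorem}

Bounded dependency does improve the Quantum Union Bound, and the next two theorems determine by how much. Here $\Fid\rho\sigma=\|\sqrt\rho\sqrt\sigma\|_1^2\le1$ is the fidelity.

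\begin{theorem}\label{thm:lp}
\emph{(An $\ell_p$ Union Bound.)} Let $p=1+\frac1{68\Delta}$. Every instance of degree at most $\Delta$ with $\|\vec\eps\|_p\le\frac1{200}$ has $\Succ>0$, and indeed
\[
 \Succ\cdot\Fid\rho{\rho_m}\ \ge\ \exp\Bigl(-\bigl(4+154\|\vec\eps\|_p^{1/2}\bigr)\Loss\Bigr).\tag{$\spadesuit$}
\]
\end{theorem}

\begin{theorem}\label{thm:lp-tight}
Let $\Delta\ge6$ and $p=1+\frac{400}\Delta$. There are instances of degree at most $\Delta$ with $\Succ=0$ and $\|\vec\eps\|_p$ arbitrarily small.
\end{theorem}

For example, when the errors are equal, $(\spadesuit)$ applies up to $\Loss=\frac1{200}m^{1/(68\Delta+1)}$.

Our last theorem identifies the geometries in which a full Local Lemma holds. Let $G$ be a possibly infinite graph of bounded degree, and let $V(h)$ be the largest size of a ball of radius $h$ in $G$. Consider instances whose sites are vertices of $G$, in which every $S_t$ is a vertex or an edge, and every site lies in at most $D$ of the $S_t$. Let $\eps^*(G,D)$ be the infimum of $\|\vec\eps\|_\infty$ over such instances with $\Succ=0$.

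\begin{theorem}\label{thm:geo}
We have $\eps^*(G,D)>0$ for every $D$ if and only if $V(h)^{1/h}\to1$. For each fixed $d\ge1$, we have $\eps^*(\Z^d,D)=\Theta(D^{-(d+1)})$.
\end{theorem}

For commuting projectors, by comparison, the threshold is $\Theta(1/D)$ on every graph.

\subsection{Notation}
\begin{notation}
We purify each site separately, which changes neither $\Gamma$, $\vec\eps$, nor $\Succ$. The symbol $\ket0$ then denotes the initial pure state of whichever sites are under discussion. In a product $\prod_t$ of operators, the index increases from right to left.
\end{notation}

If $K=\prod_tA_t$ and $\bra0K\ket0\ne0$, then $\Succ>0$, and for the original $\rho$ we have, as in \cite{OV21},
\begin{equation}\label{eq:amp}
 \Succ\cdot\Fid\rho{\rho_m}=\|\sqrt\rho K\sqrt\rho\|_1^2\ge|\tr(\rho K)|^2=|\bra0K\ket0|^2.
\end{equation}

\begin{notation}
If $\xi\perp\ket0$, any nonzero multiple of $\ket0+\xi$ is said to have \emph{charge} $\|\xi\|^2$. Thus charge $x$ means fidelity $\frac1{1+x}$ with $\ket0$. We write $\phi_x=\ket0+\sqrt x\ket1$.
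\end{notation}

\section{Proofs}
\subsection{The examples}
A projector that fixes $\ket0$ has error zero, but it can move charge between sites.

\begin{lemma}\label{lem:gather}
Let $b\ge1$, $x>0$, and $x'=\frac12\bigl((1+x)^{b/2}-1\bigr)$. Some projector on $b+1$ qubits fixes $\ket0$ and maps $\alpha=\ket0\otimes\phi_x^{\otimes b}$ to a nonzero vector of the form $\beta=\phi_{x'}\otimes\kappa$.
\end{lemma}
\begin{proof}
Put $y=(1+x)^{b/2}$, so that $\phi_x^{\otimes b}=\ket0+\xi$ with $\xi\perp\ket0$ and $\|\xi\|^2=y^2-1$. Take $\kappa=\ket0+\xi/(y+1)$. Then
\[
 \langle\beta,\alpha\rangle=1+\tfrac{y^2-1}{y+1}=y,\qquad
 \langle\beta,\beta\rangle=\tfrac{y+1}2\bigl(1+\tfrac{y-1}{y+1}\bigr)=y.
\]
So $\alpha-\beta$ is orthogonal to $\beta$, and also to $\ket0$. Project onto the span of $\ket0$ and $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Place a qubit in state $\ket0$ at each node of the complete $b$-ary tree of height $h$. At each leaf, project onto $\phi_\eps$; the error is $\frac\eps{1+\eps}$. Then work upward, applying Lemma~\ref{lem:gather} to each internal node and its children. Conditioned on success, a node at height $j$ leaves its own measurement in the unentangled state $\phi_{x_j}$, where
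\[
 x_0=\eps,\qquad x_{j+1}=\tfrac12\bigl((1+x_j)^{b/2}-1\bigr).
\]
For $b=4$ this reads $x_{j+1}=x_j+x_j^2/2$, so $x_j\to\infty$. Take the least $h$ with $x_h\ge1/\eps$. Finally, measure the root with $\ol A_m$ equal to the projector onto $\phi_{x_h}$. This has error $\frac1{1+x_h}\le\eps$, and it is certain to fail if everything before it succeeded. The graph $\Gamma$ is the original tree with one extra vertex attached to the root, so its degree is at most $b+1$.
\end{proof}

\begin{remark}\label{rem:b}
Fix $b\ge5$ instead. Then $x_{j+1}\ge\frac b4x_j$, so the charge reaches $4$ within $\log_{b/4}(1/\eps)+O(1)$ levels. Since also $x_{j+1}/2\ge(x_j/2)^2$, only $O(\log\log(1/\eps))$ more levels are needed. Hence $m\le\eps^{-p_b}\log^{O(1)}(1/\eps)$, where $p_b=\frac{\log b}{\log(b/4)}$. So as $\eps\to0$ we get $\|\vec\eps\|_p\to0$ for every $p>p_b$.
\end{remark}

With several measurements per edge, much less charge is lost in transit.

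\begin{lemma}\label{lem:tree}
Take a rooted tree with $N$ vertices, depth at most $h$, and at most $b$ children per vertex. Suppose the integer $n\ge2$ and $\eps\in(0,1)$ satisfy $nN\eps\ge e^{3bh/n}$. Then there is an instance with a qutrit at each vertex, in which every $S_t$ is a vertex or an edge, every vertex lies in at most $2n(b+3)$ of the $S_t$, all errors are at most $\eps$, and $\Succ=0$.
\end{lemma}
\begin{proof}
All vectors will be real, and we always condition on success.

\emph{Charging.} First project every site onto $\ket0$. Then repeat the following $n$ times at each site. If its state is $\ket0+\xi$, of charge $x$, pick a unit vector $\chi$ orthogonal to $\ket0$ and $\xi$, and let $\ol A$ project onto $\sqrt\eps\ket0+\sqrt{1-\eps}\,\chi$. The error is $\eps$. The new state is $(1-\eps)\ket0+\xi-\sqrt{\eps(1-\eps)}\,\chi$, whose charge is at least $x+\eps$.

\emph{Merging.} Suppose a vertex and its parent have charges $x,x'$. Their joint state is $\ket{00}+\xi$ with $\|\xi\|^2\ge x+x'$. One of $\pm\ket{01}$ is within angle $\pi/2$ of $\xi$. Let $\chi_1,\dots,\chi_n$ be unit vectors that turn from the direction of $\xi$ to this vector in $n$ equal steps, and project successively onto $\mathrm{span}\{\ket{00},\chi_i\}$. These measurements have error zero. They return the vertex to $\ket0$, and leave its parent with charge at least
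\[
 \cos^{2n}\bigl(\tfrac\pi{2n}\bigr)(x+x')\ge e^{-3/n}(x+x'),
\]
because $\cos^2\vartheta\ge e^{-1.2\vartheta^2}$ on $[0,\pi/4]$. Merge every non-root vertex into its parent, deepest first. Each original charge takes part in at most $bh$ merges, so the root ends in a state $\ket0+\xi$ with $\|\xi\|^2\ge e^{-3bh/n}nN\eps\ge1$. As the root is a qutrit, there is a unit $\chi\perp\ket0$ with $\langle\chi,\xi\rangle=1$. Project the root onto $\mathrm{span}\{\ket0,\chi\}$. So far each vertex has been measured at most $1+n+n(b+1)+1\le n(b+3)$ times.

\emph{Reflecting.} The product of the projectors so far is $K=c\,\beta\bra0$ for a scalar $c$, where $\beta$ is $\ket0+\chi$ at the root and $\ket0$ elsewhere. Let $J=2\ket0\bra0-\Id$, acting on the root. Now measure the projectors $JA_tJ$ in reverse order. They have the same supports and errors as the $A_t$. The product of the whole sequence is $JK^\dagger JK$, which vanishes because $\langle\beta,J\beta\rangle=1-1=0$.
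\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp-tight}]
For $\Delta<400$, use Remark~\ref{rem:b} with $b=\Delta-1$: we have $p_b<8<p$ if $6\le\Delta\le17$, and $p_b<2<p$ if $18\le\Delta<400$.

For $\Delta\ge400$, apply Lemma~\ref{lem:tree} to the complete binary tree of depth $h$, with $n=\lfloor\Delta/20\rfloor\ge\Delta/21$ and $\eps=N^{-1+182/\Delta}$. Its hypothesis holds because $N\eps\ge2^{182h/\Delta}\ge e^{126h/\Delta}\ge e^{6h/n}$. The instance has degree at most $20n\le\Delta$, and $m\le10nN$. Since $p(1-182/\Delta)>1$, we get $\sum_t\eps_t^p\le10nN\eps^p\to0$ as $h\to\infty$.
\end{proof}

\subsection{A complex deformation}
For the positive results we deform the amplitude in \eqref{eq:amp} using a complex parameter $u$. Where $\re u=3/4$ we have a substitute for the Quantum Union Bound, and where $\re u$ is large we have a substitute for the Local Lemma. The true measurements lie in between, at $u=1$.

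\begin{notation}
Let $\Pi_t$ project the sites of $S_t$ onto $\ket0$. For complex $z_1,\dots,z_m$ and $u\ne0$, put
\[
 Q_t=z_t\Pi_t+(\Id-\Pi_t),\qquad B_t=Q_t\ol A_tQ_t,\qquad \delta_t=|z_t|^2\eps_t.
\]
For $T,U\subseteq[m]$, put
\[
 w(T)=\bra0\prod_{t\in T}(-B_t/u)\ket0,\qquad
 Z_U=\bra0\prod_{t\in U}(\Id-B_t/u)\ket0=\sum_{T\subseteq U}w(T).
\]
Let $f(z)$ be the polynomial obtained from $Z_{[m]}$ by setting $u=1$ and every $z_t=z$. Then $f(0)=1$ and $f(1)=\bra0\prod_tA_t\ket0$. Finally, $M=17\Delta+1$, and \emph{the strip} is $\{u:3/4\le\re u\le M\}$.
\end{notation}

\begin{lemma}\label{lem:main}
Suppose $\delta_t\le1/4$ for all $t$.
\begin{enumerate}
\item[(a)] If $\re u\ge3/4$, then $\|\Id-B_t/u\|\le\exp\bigl(\frac{2\delta_t}{2\re u-1-\delta_t}\bigr)\le e^{8\delta_t}$.
\item[(b)] If $\re u=M$ and $T\ne\emptyset$, then $|w(T)|\le(13\Delta)^{-|T|}\max_{t\in T}\delta_t$.
\end{enumerate}
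\end{lemma}
\begin{proof}
Drop the subscript $t$. From $\Pi\ol A\Pi=\eps\Pi$ we get $\|\ol A\Pi\|=\|\Pi\ol A\|=\sqrt\eps$. So every $\eta$ in the range of $\ol A$ satisfies $\|Q\eta\|^2=\|Q^\dagger\eta\|^2\le(1+\delta)\|\eta\|^2$.

For (a), take a unit vector $\psi$ and put $\eta=\ol AQ\psi/u$, so that $(\Id-B/u)\psi=\psi-Q\eta$. Since $Q^\dagger=Q+(\bar z-z)\Pi$,
\[
 \re\langle\psi,Q\eta\rangle=\re\langle\ol AQ^\dagger\psi,\eta\rangle
 =\re\langle u\eta+(\bar z-z)\ol A\Pi\psi,\eta\rangle
 \ge(\re u)\|\eta\|^2-2\sqrt\delta\,\|\eta\|.
\]
Therefore
\[
 \|\psi-Q\eta\|^2\le1+4\sqrt\delta\,\|\eta\|-(2\re u-1-\delta)\|\eta\|^2\le1+\frac{4\delta}{2\re u-1-\delta}.
\]

For (b), write each $B$ as $(Q\ol A)(\ol AQ)$. Of the $2|T|$ resulting factors, the rightmost maps $\ket0$ to a vector of norm $\sqrt{\delta_{\min T}}$, and the leftmost maps $\bra0$ to one of norm $\sqrt{\delta_{\max T}}$. The others have norm at most $\sqrt{5/4}$. Now use $\frac5{4|u|}\le\frac1{13\Delta}$.
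\end{proof}

It will be enough to show that $f$ has no small zeros.

\begin{lemma}\label{lem:zeros}
Let $r\ge2$, with $r^2\eps_t\le1/4$ for all $t$. If $f$ has no zero in $|z|<r$, then $\Succ\cdot\Fid\rho{\rho_m}\ge\exp(-(4+22/r)\Loss)$.
\end{lemma}
\begin{proof}
Write $\log f(z)=\sum_{j\ge1}g_jz^j$ on the disc. Lemma~\ref{lem:main}(a) with $u=1$ gives $\re\log f(z)\le\sum_t\frac{2\delta_t}{1-\delta_t}$. As $z\to0$ this bound is $2|z|^2\Loss+O(|z|^4)$, so $g_1=0$ and $|g_2|\le2\Loss$. On the whole disc it is at most $\frac83r^2\Loss$, so Carath\'eodory's coefficient inequality gives $|g_j|\le\frac{16}3r^{2-j}\Loss$. Thus
\[
 |\log f(1)|\le\bigl(2+\tfrac{16}{3(r-1)}\bigr)\Loss\le(2+11/r)\Loss,
\]
and we apply \eqref{eq:amp}.
\end{proof}

Call a function $W$ on the vertex subsets of a graph \emph{multiplicative} if $W(\emptyset)=1$ and $W(T\cup T')=W(T)W(T')$ whenever $T,T'$ are disjoint with no edge between them. Because $\ket0$ is a product state, $w$ is multiplicative on $\Gamma$. We use two standard results.

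\begin{fact}\label{fact:kp}
Consider a finite graph of degree at most $\Delta$, where $\Delta\ge1$.
\begin{enumerate}
\item[(i)] Each vertex lies in at most $(e\Delta)^{j-1}$ connected sets of size $j$.
\item[(ii)] If $W$ is multiplicative and $|W(T)|\le(13\Delta)^{-|T|}$ for all $T$, then $\sum_TW(T)\ne0$.
\end{enumerate}
\end{fact}

Part (i) is from \cite[Lemma~2.1]{BCKL13}. Part (ii) is a case of the Koteck\'y--Preiss criterion~\cite{KP86}; see \cite[Theorem~1]{MW25} for this form with a better constant. The criterion asks that for each connected $\gamma_0$, the sum of $|W(\gamma)|e^{|\gamma|}$ over connected $\gamma$ meeting or adjacent to $\gamma_0$ be at most $|\gamma_0|$. By (i), this sum is at most $\frac{2e}{13-e^2}|\gamma_0|<|\gamma_0|$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\nu=\|\vec\eps\|_p$; we may assume $\nu>0$. Note that $p=\frac{M-3/4}{M-1}$. For $u$ in the strip and complex $\zeta$, set
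\[
 z_t=\frac\zeta{\sqrt{\eps_t}}\Bigl(\frac{\eps_t}\nu\Bigr)^{\frac{M-u}{2(M-1)}}\quad\text{if }\eps_t>0,\qquad z_t=\frac\zeta{\sqrt\nu}\quad\text{if }\eps_t=0.
\]
Then $\delta_t\le|\zeta|^2$. The amplitude $Z_{[m]}$ becomes a polynomial $P_u(\zeta)$ of degree at most $2m$, whose coefficients are bounded holomorphic functions on the strip. We have $P_u(0)=1$ and $P_1(\zeta)=f(\zeta/\sqrt\nu)$. Factor it as $P_u(\zeta)=\prod_{i=1}^{2m}(1-\lambda_i(u)\zeta)$.

If $\re u=M$, then Lemma~\ref{lem:main}(b) and Fact~\ref{fact:kp}(ii) show that $P_u$ has no zero in $|\zeta|\le1/2$. If $\re u=3/4$, then $\sum_t\delta_t=|\zeta|^2$, so Lemma~\ref{lem:main}(a) gives $|P_u(\zeta)|\le e^{1/2}$ on $|\zeta|=1/4$. By Jensen's formula, every zero then has modulus at least $e^{-1/2}/4>1/7$. Thus $|\lambda_i(u)|\le7$ on both boundary lines.

By Newton's identities, $s_j(u)=\sum_i\lambda_i(u)^j$ is a polynomial in the coefficients of $P_u$, so it is bounded and holomorphic on the strip. Hadamard's three-lines theorem now gives $|s_j(1)|\le2m\cdot7^j$. Hence $-\sum_{j\ge1}s_j(1)\zeta^j/j$ converges on $|\zeta|<1/7$. Its exponential equals $P_1$ near $0$, and so on this entire disc. Therefore $f$ has no zero in $|z|<r$, where $r=\frac1{7\sqrt\nu}$. Since $r\ge2$ and $r^2\eps_t\le1/49$, Lemma~\ref{lem:zeros} gives $(\spadesuit)$.
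\end{proof}

\subsection{A union bound over blocks}
The next proposition needs the total error to be small only within each block of a partition.

\begin{proposition}\label{prop:blocks}
Let $k\ge2$ and $R\ge1500\Delta\log_2k$. Partition $[m]$ into nonempty blocks, and call two blocks \emph{near} if they are within distance $R$ in $\Gamma$. Suppose each block is near at most $k$ blocks, counting itself, and has total error at most $\ell=10^{-6}k^{-4}$. Then $\Succ\cdot\Fid\rho{\rho_m}\ge e^{-5\Loss}$.
\end{proposition}
\begin{proof}
\emph{Grouping the terms.} Fix an order on the blocks. Given $T\subseteq[m]$, scan the blocks in order, selecting a block if it meets $T$ and is not near any block already selected. Let $X(T)$ be the set selected, and put $W(X)=\sum_{T:X(T)=X}w(T)$. Then $Z_{[m]}=\sum_XW(X)$.

Call $X$ \emph{separated} if no two distinct members are near; otherwise $W(X)=0$. Let $X^+\subseteq[m]$ be the union of the blocks of $X$ and all blocks that are near an earlier block of $X$. For separated $X$, induction along the scan shows that $X(T)=X$ exactly when $T\subseteq X^+$ and $T$ meets every block of $X$. By inclusion--exclusion,
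\begin{equation}\label{eq:ie}
 W(X)=\sum_{Y\subseteq X}(-1)^{|Y|}Z_{X^+\setminus\bigcup Y}.
\end{equation}
Let $\Gamma'$ join distinct blocks that are linked by at most three steps of nearness. It has degree at most $k^3$. If $X_1,X_2$ are disjoint and nonadjacent in $\Gamma'$, then their union is separated exactly when both are, and $X_1^+,X_2^+$ are disjoint and nonadjacent in $\Gamma$. So $W$ is multiplicative on $\Gamma'$.

\emph{Parameters.} Put $\sigma(u)=\frac{u-3/4}{M-3/4}$, $a=\sigma(1)=\frac1{68\Delta+1}$, and $\theta=(200k^3)^{-1/a}$. The hypothesis on $R$ gives $\theta\ge2^{-R/2}$. Fix $\zeta$ with $|\zeta|^2\le\frac1{4k\ell}$, and set every $z_t=\zeta\theta^{\sigma(u)/2}$. Fix a separated $X$. On the strip, $W(X)$ is bounded and holomorphic, every $\delta_t\le1/4$, and
\[
 \sum_{t\in X^+}\delta_t\le\theta^{\re\sigma(u)}|X|/4.
\]

\emph{The line $\re u=3/4$.} Here \eqref{eq:ie} and Lemma~\ref{lem:main}(a) give $|W(X)|\le(2e^2)^{|X|}\le15^{|X|}$.

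\emph{The line $\re u=M$.} Let $X(T)=X$, and let $c(T)$ be the number of components of $T$ in $\Gamma$. If a component $\gamma$ meets $j\ge2$ blocks of $X$, pick a point of $\gamma$ in each. The balls of radius $R/2$ around these points are disjoint, and by connectedness each contains at least $R/2$ points of $\gamma$. So every component $\gamma$ meets at most $1+2|\gamma|/R$ blocks of $X$. It follows that $|X|\le c(T)+2|T|/R$, whence $\theta^{-|X|}\le\theta^{-c(T)}2^{|T|}$. With $\gamma$ ranging over nonempty connected subsets of $X^+$, we get
\[
 \theta^{-|X|}|W(X)|\le\sum_{T\subseteq X^+}\theta^{-c(T)}2^{|T|}|w(T)|\le\exp\Bigl(\theta^{-1}\sum_\gamma2^{|\gamma|}|w(\gamma)|\Bigr).
\]
By Lemma~\ref{lem:main}(b) and Fact~\ref{fact:kp}(i),
\[
 \sum_\gamma2^{|\gamma|}|w(\gamma)|\le\sum_{t\in X^+}\delta_t\sum_{j\ge1}(e\Delta)^{j-1}\bigl(\tfrac2{13\Delta}\bigr)^j\le\sum_{t\in X^+}\delta_t\le\theta|X|/4.
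\]
Thus $|W(X)|\le(e^{1/4}\theta)^{|X|}\le(15\theta)^{|X|}$.

\emph{Interpolating.} At $u=1$, the three-lines theorem gives $|W(X)|\le(15\theta^a)^{|X|}\le(13k^3)^{-|X|}$. Applying Fact~\ref{fact:kp}(ii) to $\Gamma'$ yields $f(\zeta\theta^{a/2})\ne0$. So $f$ has no zero with $|z|^2\le\frac{\theta^a}{4k\ell}=1250$, and we may apply Lemma~\ref{lem:zeros} with $r=22$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
For the lower bounds on $\eps^*$, take $\Delta=2D$ and anchor each measurement at one of its sites. Measurements within distance $R$ in $\Gamma$ have anchors within distance $R+1$ in $G$.

If $V(h)^{1/h}\to1$, group the measurements by anchor and put $k=\max\{2,V(R+1)\}$. Some integer $R$ satisfies $R\ge3000D\log_2k$, and then Proposition~\ref{prop:blocks} gives $\eps^*(G,D)\ge10^{-6}k^{-4}/D$.

On $\Z^d$, take $k=3^d$ and $R=\lceil3000D\log_2k\rceil$. Tile $\Z^d$ by cubes with $R+1$ points per side, and group the measurements by the cube containing the anchor. Each block is near at most $k$ blocks and has at most $D(R+1)^d$ members. So $\eps^*(\Z^d,D)=\Omega(D^{-(d+1)})$.

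For the upper bounds, note that $V(h+h')\le V(h)V(h')$. By Fekete's lemma, $\mu=\lim V(h)^{1/h}$ exists and $V(h)\ge\mu^h$ for all $h$. Suppose $\mu>1$. Let $b$ be the maximum degree of $G$, and fix $n\ge2$ with $e^{3b/n}<\mu$. Apply Lemma~\ref{lem:tree} to a breadth-first tree of a largest ball of radius $h$. It gives $\eps^*(G,2n(b+3))\le(e^{3b/n}/\mu)^h$ for every $h$, so this threshold is $0$.

On $\Z^d$, take $n=\lfloor D/(2d+6)\rfloor$ and a breadth-first tree of $\{0,\dots,n-1\}^d$ rooted at the origin. Lemma~\ref{lem:tree} with $N=n^d$, $h=dn$, and $b=d$ gives $\eps^*(\Z^d,D)\le e^{3d^2}n^{-(d+1)}$ for large $D$. The trivial bound $\eps^*\le1$ covers the remaining $D$.
\end{proof}

\section{Additional commentary}
\subsection{Intuition: how far charge travels}
The following picture is only a heuristic. Classically, conditioning on a sure event changes nothing. Here, a zero-error measurement can pass about a quarter of a small charge to a fresh site, and $n$ of them can pass a $1-O(1/n)$ fraction. With $D$ measurements per site, charge therefore travels a distance of order $D$, and a union bound must be paid over a ball of that radius. In $\Z^d$ such a ball holds about $D^{d+1}$ measurements. In a tree, the supply of charge can grow with distance faster than it decays, and then no radius suffices.

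\subsection{Tightness}
No constant below $4$ works in $(\spadesuit)$ for all $\Delta$. Indeed, the qubit example of \cite[Section~3.6]{OV21}, with $\Delta+1$ projectors at alternating angles $\pm\vartheta$, has $\log(1/\Succ)\sim(4-\frac3{\Delta+1})\Loss$ as $\vartheta\to0$. Disjoint copies give the same ratio with $\Loss$ tending to any chosen positive value, while $\|\vec\eps\|_p\to0$.

When $\Gamma$ has no cycles, our first example has exactly the right degree and exponent.

\begin{proposition}\label{prop:forest}
Let $b\ge1$ and $1\le p\le\infty$ satisfy $b^{1-1/p}<4$. There is $c>0$ such that $\Succ>0$ whenever $\Gamma$ is a forest of degree at most $b+1$ and $\|\vec\eps\|_p\le c$.
\end{proposition}

Taking $b=3$ and $p=\infty$ gives a Local Lemma for forests of degree $4$, so the degree in Theorem~\ref{thm:no} is the least possible for trees. For $b\ge5$ the hypothesis reads $p<p_b$, which matches Remark~\ref{rem:b}.

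\begin{proof}
The amplitude in \eqref{eq:amp} factors over components, so assume $\Gamma$ is a tree. Root it so that each node has at most $b$ children. No site lies in three supports. Let $E_t$ be the set of sites that $t$ shares with its parent (empty for the root). Let $K_t$ be the ordered product of the projectors in the subtree of $t$, and let $\nu_t$ be the $\ell_p$ norm of their errors. An ordered product depends only on the relative order of adjacent indices. So, with $s$ ranging over the children of $t$,
\begin{equation}\label{eq:tree}
 K_t=\Bigl(\prod_{s>t}K_s\Bigr)A_t\Bigl(\prod_{s<t}K_s\Bigr).
\end{equation}
If $t$ is the root or precedes its parent, let $\psi_t$ be the vector on $E_t$ obtained from $K_t\ket0$ by applying $\bra0$ at all other sites. Otherwise define $\psi_t$ in the same way from $K_t^\dagger\ket0$. Fix $C$ with $1+\frac12\sqrt{Cb^{1-1/p}}<\sqrt C$. We show by induction that $\psi_t$ has a nonzero $\ket0$-component and charge $x_t\le C\nu_t$. At the root, this says that the amplitude is nonzero.

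We treat the first case; the second follows by taking adjoints in \eqref{eq:tree}. Below, $o(1)$ refers to $c\to0$ and is uniform over instances and nodes. Rescale each child's $\psi_s$ to have $\ket0$-component $1$. Let $\ket0+\xi^-$ and $\ket0+\xi^+$ be the tensor products of these vectors over the earlier and the later children respectively, padded with $\ket0$ to vectors on $S_t\setminus E_t$. Then $\|\xi^\pm\|^2\le(1+o(1))\sum_sx_s=o(1)$. By \eqref{eq:tree}, after the corresponding rescaling of $\psi_t$, every vector $\chi$ on $E_t$ satisfies
\[
 \langle\chi,\psi_t\rangle=\bigl\langle\eta,\ A_t(\ket0+\ket0\otimes\xi^-)\bigr\rangle,\qquad\text{where }\eta=\chi\otimes(\ket0+\xi^+).
\]
For $\chi=\ket0$ this is $1+o(1)$. For a unit $\chi\perp\ket0$, the vector $\eta$ is orthogonal to both $\ket0$ and $\ket0\otimes\xi^-$. We may thus replace $A_t$ by $-\ol A_t$ on the first of these, and by $A_t-\frac12\Id$ on the second. This gives $|\langle\chi,\psi_t\rangle|\le\|\eta\|(\sqrt{\eps_t}+\frac12\|\xi^-\|)$. By induction and H\"older's inequality, $\sum_sx_s\le Cb^{1-1/p}\nu_t$. So for small enough $c$,
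\[
 \sqrt{x_t}\le(1+o(1))\Bigl(1+\tfrac12\sqrt{Cb^{1-1/p}}\Bigr)\sqrt{\nu_t}\le\sqrt{C\nu_t}.\qedhere
\]
\end{proof}

A Local Lemma also holds for all dependency graphs of degree $2$, by Proposition~\ref{prop:blocks} with singleton blocks and $k=2R+1$. We do not know whether one holds at degrees $3$ and $4$ when cycles are allowed. Nor do we know the best constant in the exponent $1+\Theta(1/\Delta)$.

\subsection{Where the ideas come from}
Tracking fidelity with the initial state, and doing so for operators that are not projectors, follows \cite{OV21}; Lemma~\ref{lem:main}(a) plays the part of their main lemma. The charging step of Lemma~\ref{lem:tree} is a variant of their qutrit example for Gentle Sequential Measurement. The merging step is the familiar dragging of a state by slowly turning projectors~\cite{AV80}. The link between the Local Lemma and zero-free regions was developed by Scott and Sokal~\cite{SS05}. Expanding an amplitude of near-identity gates over connected sets, as we do on the line $\re u=M$, appears in Mann and Minko~\cite{MM24}. Our choice of the $z_t$ imitates the Riesz--Thorin--Stein interpolation argument~\cite{Ste56}, and the maximum principle for the zeros of $P_u$ goes back to Hartogs.

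\end{document}
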